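# Span Bounds on the Leave-One-Out Error of Kernel Machine Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the leave-one-out error of voting ensembles of kernel machines with fixed positive weights. For machines without threshold, Evgeniou et al. (2000) bounded it by subtracting a correction $\alpha_iK_{ii}$ from the margin of each machine. We give a correction that is never larger and that also covers unregularized thresholds.

For support vector machines (SVMs) we show that the span rule becomes a true upper bound when its box constraints are tightened by a factor of two, even if the set of support vectors changes. No smaller factor works. For a nonconstant SVM and a support vector of positive span, a refinement of this bound is the exact worst case over all kernels and training sets with the same solution and the same margin points.

Finally, consider SVMs with fixed Gaussian kernels, fixed finite $C$ and growing i.i.d. samples with $P(y=1\mid x)\neq 1/2$ almost surely. An explicit form of our bound on the error rate then converges to the Bayes error. The earlier bound, for one machine, is asymptotically at least twice the Bayes error minus $1/C$.

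## 1. Introduction

Two kinds of formula estimate the leave-one-out error of a kernel machine from one training run. The first kind are inequalities (Jaakkola & Haussler, 1999; Joachims, 2000; Vapnik & Chapelle, 2000; Zhang, 2003). They charge each support vector an amount that grows with its norm or with the diameter of the data, and they can be very loose. The second kind are approximations, notably the span rule (Vapnik & Chapelle, 2000; Opper & Winther, 2000). This rule is exact if no other point changes status when a point is removed, but otherwise it need not be a bound. Recent work on the hard margin SVM has revisited the deterministic inequalities (Raginsky & Recht, 2026) and proved sharp radius-margin bounds with high probability (Hanneke & Kontorovich, 2026).

Evgeniou, Pérez-Breva, Pontil and Poggio (2000) extended the Jaakkola-Haussler inequality to ensembles; see also Evgeniou, Pontil and Elisseeff (2004). They found experimentally that the bound is uninformative for large $C$, and they left open the case of an unregularized threshold. We address both points.

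The machines have the form

$$f(x)=\sum_j\alpha_jy_jK(x_j,x)+b, \tag{1}$$

where $y_j=\pm1$, the kernel $K$ is positive semidefinite, and $\alpha$ solves

$$\max_{0\le\alpha_j\le C}\ \sum_jS(\alpha_j)-\frac12\sum_{j,k}\alpha_j\alpha_ky_jy_kK_{jk}. \tag{2}$$

Here $S$ is concave, $0<C\le\infty$ and $K_{jk}=K(x_j,x_k)$. A machine *without threshold* has $b=0$. A machine *with threshold* has the further constraint $\sum_j\alpha_jy_j=0$, whose multiplier is $b$. SVMs correspond to $S(a)=a$.

We first prove a two-sided bound for all such ensembles and derive explicit forms of it for SVMs. We then show that one form is optimal term by term, and that another is asymptotically exact under the conditions given in the abstract. We end with learned weights and a comparison with earlier bounds.

## 2. Leave-One-Out Performance of Kernel Machine Ensembles

Let $\Phi$ be a feature map of $K$, and write

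$$\Phi_j=\Phi(x_j),\qquad w(\gamma)=\sum_j\gamma_jy_j\Phi_j,\qquad w=w(\alpha),\qquad m_j=y_jf(x_j).$$

For a machine with threshold, call $\gamma$ *balanced* if $\sum_j\gamma_jy_j=0$. Without threshold every vector is called balanced. A *solution* is a pair $(\alpha,b)$ satisfying the optimality conditions of (2): $\alpha$ is balanced, and every $(\alpha_j,m_j)$ belongs to

$$G=\{(a,m):\ a\text{ maximizes }S(a)-ma\text{ over }[0,C]\}.$$

We assume that solutions exist for all training sets that occur. Adding the defining inequalities for two points of $G$ gives

$$(a-a')(m-m')\le0. \tag{3}$$

An ensemble is $F=\sum_{t=1}^Tc_tf^{(t)}$, with fixed $c_t>0$ summing to one. Each machine has its own kernel, cost, constant $C$ and fixed subset of the $\ell$ training points. We set $\alpha_i^{(t)}=0$ outside that subset, and omit $t$ when discussing one machine.

If $\alpha_i=0$, the machine remains a solution when $x_i$ is removed, and we keep it. Otherwise the retrained machine $f'$ may be any solution. Put

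$$\Delta_i=y_i\big(f(x_i)-f'(x_i)\big).$$

Let $\theta(u)=1$ for $u\ge0$ and $\theta(u)=0$ otherwise. Counting a zero output as an error, the number of leave-one-out errors is

$$\mathcal L=\sum_{i=1}^\ell\theta\Big(\sum_tc_t\Delta_i^{(t)}-y_iF(x_i)\Big). \tag{4}$$

We first recall the known results, which are used only for comparison.

**Theorem 2.1** (Evgeniou et al., 2000). *If no machine has a threshold, then*

$$\mathcal L\le\sum_{i=1}^\ell\theta\Big(\sum_tc_t\alpha_i^{(t)}K_{ii}^{(t)}-y_iF(x_i)\Big). \tag{5}$$

For an SVM, let $M_i=\{j\ne i:m_j=1\}$ index the *margin points* other than $x_i$. For $\kappa\ge0$ define

$$\sigma_i(\kappa)=\min\Big\{\Big\|\Phi_i-\sum_{j\in M_i}\lambda_j\Phi_j\Big\|:\ 0\le\alpha_j+\kappa\alpha_iy_iy_j\lambda_j\le C\ \text{ for }j\in M_i\Big\}. \tag{6}$$

With threshold we also require $\sum_j\lambda_j=1$. An empty minimum is $+\infty$. Apart from allowing margin points with $\alpha_j\in\{0,C\}$, $\sigma_i(1)$ is the *span* of Vapnik and Chapelle (2000).

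For one SVM with threshold, they bound $\mathcal L$ by counting all points with $\alpha_i=C$, together with those for which $\alpha_i\sigma_i(1)\max(D,C^{-1/2})\ge1$. Here $D$ is the diameter of the smallest sphere containing the data. Their span rule is the formula $\Delta_i=\alpha_i\sigma_i(1)^2$, proved under the hypothesis that no other point changes status. Joachims (2000) counts the points with $2\alpha_iR_\Delta^2+(1-m_i)_+\ge1$, where the kernel takes values in an interval of length $R_\Delta^2$.

Our bound uses the function

$$\Pi(\beta,u)=\sup_{(a,m)\in G}(\beta-a)(u-m),$$

which vanishes on $G$ by (3). Up to a change of sign in one variable and a bilinear term, it is the function that Fitzpatrick (1988) associates with a monotone relation.

Call $g(x)=\langle v,\Phi(x)\rangle+b_g$ *admissible*, where $b_g=0$ is required if the machine has no threshold. Write $\|g\|=\|v\|$ and $g_j=y_jg(x_j)$. For $\alpha_i>0$ define

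$$U_i=\inf_{\beta\text{ balanced},\ \beta_i<0}\ \frac1{|\beta_i|}\Big[\frac14\|w(\alpha-\beta)\|^2+\sum_{j\ne i}\Pi(\beta_j,m_j)\Big], \tag{7}$$

$$V_i=\sup_{g\text{ admissible}}\ \Big\{g_i-\frac1{\alpha_i}\Big[\frac14\|g\|^2+\sum_{j\ne i}\Pi(\alpha_j,m_j-g_j)\Big]\Big\}. \tag{8}$$

These corrections, and all those defined later, are set to zero when $\alpha_i=0$.

**Theorem 2.2.** *For every ensemble of machines (2), with or without thresholds,*

$$\sum_{i=1}^\ell\theta\Big(\sum_tc_tV_i^{(t)}-y_iF(x_i)\Big)\ \le\ \mathcal L\ \le\ \sum_{i=1}^\ell\theta\Big(\sum_tc_tU_i^{(t)}-y_iF(x_i)\Big). \tag{9}$$

*Moreover $V_i\ge0$, and $U_i\le\alpha_iK_{ii}$ for every machine without threshold.*

The proof rests on one lemma about a single machine.

**Lemma 2.1.** $V_i\le\Delta_i\le U_i$.

**Proof:** Assume $\alpha_i>0$. Let $\alpha'$ be the coefficients of $f'$, with $\alpha_i'=0$. Put $h=f-f'$ and $u=w(\alpha-\alpha')$. Then $h_i=\Delta_i$, and $(\alpha_j',m_j-h_j)\in G$ for $j\ne i$. For balanced $\gamma$ and admissible $g$ with linear part $v$, the constant term cancels, so that $\sum_j\gamma_jg_j=\langle w(\gamma),v\rangle$.

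Let $\beta$ be balanced. For $j\ne i$, the definition of $\Pi$ gives $(\beta_j-\alpha_j')h_j\le\Pi(\beta_j,m_j)$. Hence

$$\langle u-w(\alpha-\beta),u\rangle=\sum_j(\beta_j-\alpha_j')h_j\le\beta_i\Delta_i+\sum_{j\ne i}\Pi(\beta_j,m_j). \tag{10}$$

The left side is at least $-\frac14\|w(\alpha-\beta)\|^2$. Rearranging when $\beta_i<0$ gives $\Delta_i\le U_i$.

In the same way, $(\alpha_j-\alpha_j')(h_j-g_j)\le\Pi(\alpha_j,m_j-g_j)$ for $j\ne i$. Therefore

$$-\tfrac14\|v\|^2\le\langle u,u-v\rangle\le\alpha_i(\Delta_i-g_i)+\sum_{j\ne i}\Pi(\alpha_j,m_j-g_j),$$

which gives $\Delta_i\ge V_i$. □

**Proof of Theorem 2.2:** Inserting Lemma 2.1 in (4) gives (9). The choice $g=0$ shows that $V_i\ge0$. Without threshold, the choice $\beta_i=-\alpha_i$ and $\beta_j=\alpha_j$ for $j\ne i$ gives the value $\alpha_iK_{ii}$ in (7). □

Inequalities like (10) with $\beta_i=0$ confine the retrained solution to a ball. That idea is familiar from safe screening and sensitivity analysis (Ogawa et al., 2013; Okumura et al., 2015). Here we give the removed point a *negative* coefficient and let the other coefficients compensate. This isolates $\Delta_i$ and cancels the unknown threshold.

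Computing $U_i$ exactly can cost as much as retraining, but every trial $\beta$ gives a valid bound. We now make specific choices for SVMs, where

$$G=\big(\{0\}\times[1,\infty)\big)\cup\big([0,C]\times\{1\}\big)\cup\big(\{C\}\times(-\infty,1]\big).$$

The last piece is absent if $C=\infty$. Maximizing over each piece gives

$$\Pi(\beta_j,m_j)=|\beta_j-\alpha_j|\,|m_j-1|\qquad\text{for }0\le\beta_j\le C. \tag{11}$$

In particular, moving the coefficient of a margin point within $[0,C]$ costs nothing.

**Corollary 2.1.** *For an SVM, with or without threshold,*

$$U_i\ \le\ U_i^\circ:=\inf_{\kappa>1}\frac{\kappa^2}{4(\kappa-1)}\,\alpha_i\sigma_i(\kappa)^2\ \le\ \alpha_i\sigma_i(2)^2. \tag{12}$$

*Hence every SVM ensemble satisfies*

$$\mathcal L\le\sum_{i=1}^\ell\theta\Big(\sum_tc_t\alpha_i^{(t)}\sigma_i^{(t)}(2)^2-y_iF(x_i)\Big). \tag{13}$$

*Without threshold, $\sigma_i(\kappa)^2\le K_{ii}$ and $U_i^\circ\le\alpha_i\sigma_i(1)\sqrt{K_{ii}}$.*

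**Proof:** Given $\lambda$ feasible in (6), put $\lambda_j=0$ outside $M_i$ and take

$$\beta_i=-(\kappa-1)\alpha_i,\qquad \beta_j=\alpha_j+\kappa\alpha_iy_iy_j\lambda_j\quad(j\ne i). \tag{14}$$

This vector is balanced, all terms $\Pi$ vanish, and $w(\alpha-\beta)=\kappa\alpha_iy_i(\Phi_i-\sum_j\lambda_j\Phi_j)$. This proves (12), and (13) follows.

Without threshold, $\lambda=0$ is feasible, so $\sigma_i(\kappa)^2\le K_{ii}$. If $\lambda$ attains $\sigma_i(1)$, then $\lambda/\kappa$ is feasible for $\kappa$. Thus

$$\kappa\,\sigma_i(\kappa)\le\sigma_i(1)+(\kappa-1)\sqrt{K_{ii}}.$$

Substituting this in (12) and taking the infimum over $\kappa$ gives the last claim. □

Bound (13) is the span rule with the constraints of (6) tested at twice the usual step. It needs no hypothesis about what happens during retraining. The unconstrained spans $\sigma_i(0)$ are least squares residuals, and $\sigma_i(2)=\sigma_i(0)$ whenever the least squares coefficients pass the test.

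The next form also uses points near the margin, and needs no linear algebra. Relative to $x_i$, define the *room* of a point $j\ne i$ as $r_j=C-\alpha_j$ if $y_j=y_i$, and $r_j=\alpha_j$ otherwise.

**Corollary 2.2.** *For an SVM, with or without threshold, $U_i\le N_i$, where*

$$N_i=\min\Big\{\sum_{j\ne i}\lambda_j\big(\alpha_i\|\Phi_i-\Phi_j\|^2+2|m_j-1|\big):\ 0\le\lambda_j\le\frac{r_j}{2\alpha_i},\ \sum_{j\ne i}\lambda_j=1\Big\}. \tag{15}$$

**Proof:** Use (14) with $\kappa=2$ and these $\lambda_j$. The vector $\beta$ is balanced, and $\beta_j\in[0,C]$ for $j\ne i$. By (11), its value in (7) is

$$\alpha_i\Big\|\Phi_i-\sum_j\lambda_j\Phi_j\Big\|^2+2\sum_j\lambda_j|m_j-1|.$$

Now apply convexity of the squared norm. □

The minimum in (15) is found by sorting the bracketed costs and using the cheapest points first. Given the kernel matrix, all the $N_i$ of a machine take $O(\ell^2\log\ell)$ operations.

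There is also a direct analogue of (5) for thresholds. Let $D_i=\max_j\|\Phi_i-\Phi_j\|$, the maximum being over the training points of the machine.

**Corollary 2.3.** *Consider an SVM with threshold and a point with $\alpha_i>0$. If the threshold is unique both before and after removing $x_i$, then*

$$\Delta_i\le\alpha_i\sigma_i(1)D_i\le\alpha_iD_i^2.$$

*If this uniqueness holds for all machines and support vectors of an ensemble, then (5) holds with $(D_i^{(t)})^2$ in place of $K_{ii}^{(t)}$.*

**Proof:** By symmetry take $y_i=1$. We first show that

$$\sum_{j\in M_i}r_j\ge\alpha_i. \tag{16}$$

If $C=\infty$, all negative support vectors lie in $M_i$, and (16) follows from balance. If $C<\infty$, balance gives $\sum_{j\ne i}r_j\equiv\alpha_i$ modulo $C$. Points off the margin have $r_j\in\{0,C\}$, so the sum in (16) is also congruent to $\alpha_i$. Thus (16) can fail only if $\alpha_i=C$ and the sum is zero. In that case all positive margin points have coefficient $C$ and all negative ones have coefficient $0$. We could then lower $b$ slightly, contrary to uniqueness.

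By (16), some probability vector $\lambda$ is feasible in (6) for $\kappa=1$, so $\sigma_i(1)\le D_i$. Inequality (10), applied to (14) with $\kappa=1$ and an optimal $\lambda$, gives $\|u\|\le\alpha_i\sigma_i(1)$.

Suppose that $h(x_j)>0$ for all $j\ne i$, where $h=f-f'$. By (3), the numbers $y_j(\alpha_j'-\alpha_j)$ with $j\ne i$ are nonnegative. By balance they sum to $\alpha_i$. Each $j\in M_i$ has left the margin, so its number equals $r_j$. Hence (16) forces $\alpha_j'=\alpha_j$ for every $j\notin M_i\cup\{i\}$.

It follows that both $(\alpha_j',m_j)$ and $(\alpha_j',m_j-h_j)$ lie in $G$ for all $j\ne i$. The sections of $G$ are intervals, so $f'+\varepsilon$ is another retrained solution for small $\varepsilon>0$. This contradicts uniqueness.

Therefore $h(x_j)\le0$ for some $j\ne i$, and $\Delta_i\le h(x_i)-h(x_j)\le\|u\|D_i$. □

Under this uniqueness assumption, Corollary 2.3 implies both single machine counts recalled above, because $D_i\le D$ and $D_i^2\le2R_\Delta^2$. It also bounds the size of $\Delta_i$, which is what an ensemble requires.

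Whenever the trained functions are unique, all these bounds pass to the expected test error through the Luntz-Brailovsky theorem (Vapnik, 1998).

## 3. Tightness of the Bound

The correction $U_i^\circ$ depends only on $C$, the point $x_i$, the margin points and their coefficients. We show that no smaller correction can be based on this information, even together with $f$.

**Theorem 3.1.** *Consider an SVM with $0<C\le\infty$, with or without threshold. Suppose that $w\ne0$, $\alpha_i>0$ and $\sigma_i(1)>0$, and let $0<d<U_i^\circ$. One can keep $x_i$ and the points of $M_i$, and replace the other points by finitely many new ones, to which the kernel is extended, so that:*

*(a) $f$ is still a solution, with the same coefficients at the kept points, and no new point lies on its margin;*

*(b) the machine retrained without $x_i$ is unique and has $\Delta_i=d$.*

*If $C=\infty$, two new points suffice, and neither is a support vector of $f$.*

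**Proof:** We first find the retrained machine and then build a training set for it.

*Step 1: duality.* For admissible $h$ with linear part $u$, let

$$q(h)=\|u\|^2-\alpha_ih_i+\sum_{j\in M_i}\ \sup_{0\le a\le C}(a-\alpha_j)h_j.$$

This function is convex, it is finite on a cone, $q(0)=0$, and $q(h)\ge-\alpha_ih_i$.

For $\tau\ge0$, let $\Gamma(\tau)$ be the minimum of $\frac14\|w(\alpha-\beta)\|^2$ over balanced $\beta$ such that $\beta_i=-\tau$, $\beta_j\in[0,C]$ on $M_i$, and $\beta_j=\alpha_j$ elsewhere. These are exactly the vectors (14) with $\tau=(\kappa-1)\alpha_i$. Hence

$$\Gamma(0)=\tfrac14\alpha_i^2\sigma_i(1)^2>0,\qquad U_i^\circ=\inf_{\tau>0}\Gamma(\tau)/\tau.$$

We claim that

$$\Gamma(\tau)\le\sup_h\,[\tau h_i-q(h)]. \tag{17}$$

If the quadratic program is feasible, take a minimizer $\beta$. Let $h$ have linear part $u=\frac12w(\alpha-\beta)$, and let its constant term be the multiplier of the balance constraint, if there is one. The optimality conditions say that each $\beta_j$, $j\in M_i$, attains the supremum in $q(h)$. Thus

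$$\tau h_i-q(h)=\sum_j(\alpha_j-\beta_j)h_j-\|u\|^2=\|u\|^2=\Gamma(\tau).$$

If the program is infeasible, the machine has a threshold. The sum $\sum_j(\alpha_j-\beta_j)y_j$ then has constant sign and is bounded away from zero on the box. Constant functions $h$ make the right side of (17) infinite. This proves the claim.

*Step 2: the retrained machine.* Let $\phi(s)=\inf\{q(h):h_i=s\}$. This function is convex, with $\phi(0)=0$. By (17) at $\tau=0$, we have $\phi(s_0)<0$ for some $s_0$, and necessarily $s_0>0$. By scaling, $\phi$ is finite on $(0,\infty)$.

Suppose that $\phi(d)\ge0$. Convexity gives $s_0<d$, so $\phi$ has a subgradient $\tau>0$ at $d$. Then (17) gives $\Gamma(\tau)\le\tau d-\phi(d)\le\tau d$, contradicting $d<U_i^\circ$.

Hence there is an $h$ with $h_i=d$ and $q(h)<0$. Enlarge the feature space by one dimension and add to $u$ a small nonzero component in that direction. Both properties are preserved. Put $f'=f-h$ and $w'=w-u$. The vectors $w$ and $w'$ are now linearly independent, so $(f,f')$ takes every pair of values on the feature space. Fix a vector $o$ at which both functions vanish.

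*Step 3: the case $C=\infty$.* Finiteness of $q(h)$ forces $h_j\le0$ on $M_i$. All support vectors lie in $M_i\cup\{i\}$, so

$$0>q(h)=\|u\|^2-\langle w,u\rangle=\|w'\|^2-\langle w,w'\rangle.$$

Add the two points $o\pm w'/\|w'\|^2$ with labels $\pm1$. Their margins under $f$ exceed $1$, which proves (a). Their margins under $f'$ equal $1$. Giving each of them the coefficient $\|w'\|^2/2$, and the points of $M_i$ the coefficient $0$, exhibits $f'$ as a retrained solution.

*Step 4: the case $C<\infty$.* Represent a labelled point by $z=y(\Phi,1)$, dropping the last coordinate if there is no threshold. The margin is then a linear function $f[z]$, and a solution must satisfy $\sum_j\alpha_jz_j=(w,0)$.

For $j\in M_i$ put $\alpha_j'=C$ if $h_j>0$, and $\alpha_j'=0$ otherwise. Then $(\alpha_j',1-h_j)\in G$. The changes of coefficient at the new points must supply the vector

$$r=(-u,0)+\alpha_iz_i+\sum_{j\in M_i}(\alpha_j-\alpha_j')z_j,\qquad\text{for which } h[r]=-q(h)>0.$$

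Choose points $p_+$ and $p_-$, with labels $+1$ and $-1$, that have margin $1$ under both $f$ and $f'$. Write $r=a_+p_++a_-p_-+r_0$, where $f'[r_0]=0$ and, with threshold, the last coordinate of $r_0$ is zero. Then $f[r_0]=h[r_0]=h[r]>0$. We have

$$r=\sum_{\pm}\Big[\Big(\frac1{4\varepsilon}+\frac{a_\pm}2\Big)(p_\pm+\varepsilon r_0)-\Big(\frac1{4\varepsilon}-\frac{a_\pm}2\Big)(p_\pm-\varepsilon r_0)\Big],$$

and the four scalar weights in parentheses are positive for small $\varepsilon>0$.

Add enough copies of these four points that each copy carries a share $a\in(0,C)$ of its weight. All of them have margin $1$ under $f'$.

- The copies of $p_\pm+\varepsilon r_0$ have margin above $1$ under $f$. Give them $(\alpha,\alpha')=(0,a)$.
- The copies of $p_\pm-\varepsilon r_0$ have margin below $1$ under $f$. Give them $(\alpha,\alpha')=(C,C-a)$.

With $\alpha_i'=0$, we now have $\sum(\alpha'-\alpha)z=(w'-w,0)$.

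It remains to restore the identity $\sum\alpha z=(w,0)$. All discarded points and all new points have $\alpha\in\{0,C\}$. The missing vector therefore has the form $C(v,k)$ with $k$ an integer; take $k=0$ without threshold. Add $N$ negative points at $o$ and $N+k$ positive points at $o+(v-ko)/(N+k)$, all with $\alpha=\alpha'=C$. They supply the missing vector, and for large $N$ their margins are below $1$ under both functions. All optimality conditions now hold for both machines.

In Steps 3 and 4 some retrained coefficient lies strictly between $0$ and $C$. The weight vector of an SVM is unique and such a coefficient determines the threshold, so $f'$ is unique. □

The construction can be applied to every machine of an ensemble, with each machine receiving its own new points. Suppose the hypotheses hold for each machine with $\alpha_i^{(t)}>0$, and that $\sum_tc_tU_i^{\circ(t)}>y_iF(x_i)$. Then $x_i$ is a leave-one-out error for some training set with the same machines and the same margin points. This is optimality term by term. We do not claim that one training set attains all terms at once.

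The factor $2$ in (13) cannot be lowered. Take $C=\infty$, no threshold, and two positive points $\Phi_1=(-1,s)$ and $\Phi_2=(1,0)$ with $0<s<\sqrt2$. Then

$$w=(1,2/s),\qquad \alpha_1=2/s^2,\qquad \alpha_2=1+\alpha_1,$$

and $\alpha_1\sigma_1(\kappa)^2=2$ for all $\kappa\le1+s^2/2$.

Let $w'$ lie in the open disc with diameter $[0,w]$ and have first coordinate at least $1$. Adding the non-support vector $w'/\|w'\|^2$ makes $w'$ the retrained solution. The point of the closed disc that maximizes $\Delta_1=1-\langle w',\Phi_1\rangle$ has first coordinate $\frac12+\|w\|/(2\|\Phi_1\|)>1$. So $\Delta_1$ can be made arbitrarily close to

$$\tfrac12+\tfrac12\|w\|\|\Phi_1\|=\tfrac12+\tfrac12\sqrt{5+s^2+4/s^2}\ >\ 2.$$

Taking $s$ near $\sqrt2$ rules out every $\kappa<2$. Taking $s$ near $0$ shows that the original span rule can underestimate $\Delta_1$ by any factor.

## 4. Large Training Sets

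We now show that the explicit correction $N_i$ removes the asymptotic looseness of (5) at large $C$. Let the data be i.i.d. with law $P$. Write $s(x)$ for the Bayes label, $e(x)=P(y\ne s(x)\mid x)$, and $e^*=\mathbb E\,e(x)$ for the Bayes error.

Call a kernel *rich* if it is bounded and measurable, and its reproducing kernel Hilbert space is separable and dense in $L^1(P_X)$. Gaussian kernels on $\mathbb R^d$ are rich for every $P$ (Steinwart & Christmann, 2008, Chapter 4).

**Theorem 4.1.** *Assume $e(x)<1/2$ almost surely. Consider an SVM ensemble, with or without thresholds, in which $T$, the weights, the rich kernels and the finite constants $C$ are fixed. Suppose the training subsets are chosen independently of the data and their sizes tend to infinity with $\ell$. Then, in probability,*

$$\frac1\ell\sum_{i=1}^\ell\theta\Big(\sum_tc_tN_i^{(t)}-y_iF(x_i)\Big)\to e^*\qquad\text{and}\qquad\frac{\mathcal L}\ell\to e^*. \tag{18}$$

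*For one such machine without threshold, trained on all the data and with $K(x,x)=1$, the right side of (5) is at least $(2e^*-1/C-o_P(1))\,\ell$.*

**Proof:** Consider one machine with $n$ training points and empirical measure $P_n$. Let $R^2=\sup_xK(x,x)$. The machine minimizes $\frac12\|w\|^2+C\sum_j(1-m_j)_+$, so $\|w\|^2\le2Cn$.

*Step 1: a uniform law.* Let $\varphi(x,y,u)\in[0,3]$ be $1$-Lipschitz in $u$, and constant in $u$ on each of $u\ge2$ and $u\le-2$. We claim that

$$\sup_{\|w\|^2\le2Cn,\ b\in\mathbb R}\big|(P_n-P)\,\varphi(x,y,\langle w,\Phi(x)\rangle+b)\big|=o_P(1). \tag{19}$$

We may restrict to $|b|\le R\sqrt{2Cn}+2$. Given $\varepsilon>0$, separability provides a map $\bar\Phi$ with finitely many values such that $\mathbb E\|\Phi-\bar\Phi\|^2\le\varepsilon^2$. Write

$$\langle w,\Phi\rangle+b=a+\langle w,\Phi-\bar\Phi\rangle.$$

The function $a$ is constant on finitely many fixed cells and has size $O(\sqrt n)$. Rounding its values to multiples of $\varepsilon$ changes $\varphi$ by at most $\varepsilon$, and leaves polynomially many choices of $a$.

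For each choice, symmetrization and contraction (Ledoux & Talagrand, 1991) bound the expected supremum over $w$ by $4\varepsilon\sqrt{2C}+O(n^{-1/2})$. By the bounded differences inequality, the supremum exceeds its mean by $\varepsilon$ with probability at most $e^{-2n\varepsilon^2/9}$. A union bound proves (19), since $\varepsilon$ is arbitrary.

*Step 2: the margins.* This step follows the usual consistency argument for the hinge loss; compare Steinwart (2003). Take

$$\varphi=\min\{3,(1-yu)_+\},\qquad \psi=(1-2e)\min\{1,(1-su)_+\}+e\min\{1,(su-1)_+\}.$$

Checking the ranges $su<-1$, $|su|\le1$ and $su>1$ gives $\mathbb E[\varphi\mid x]\ge2e+\psi$.

By density, fixed elements of the Hilbert space have hinge risk arbitrarily close to $2e^*$. Comparing the objective of $f$ with theirs gives $P_n\varphi(f)\le2e^*+o_P(1)$. Applying (19) to $\varphi$ and then to $\psi$ shows that $P\psi(f)$ and $P_n\psi(f)$ are both $o_P(1)$. Since $e<1/2$ almost surely, for every $\delta>0$ the set

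$$\{sf<1-\delta\}\ \cup\ \{e>0,\ sf>1+\delta\} \tag{20}$$

has measure $o_P(1)$ under both $P$ and $P_n$.

*Step 3: local balance.* For every fixed measurable set $A$,

$$\sum_{x_j\in A}\alpha_jy_j=o_P(n). \tag{21}$$

Indeed, for any $g$ in the Hilbert space, the absolute value of the sum is at most $\sqrt{2Cn}\,\|g\|+Cn\,P_n|g-1_A|$. The mean $P|g-1_A|$ can be made arbitrarily small.

*Step 4: the corrections.* Fix $\delta>0$ so small that $\delta\le C/3$, $C\delta^2+2\delta\le\frac12$ and $4R^2\delta\le\frac12$. By separability, $\{e>0\}$ can be covered, up to probability $\delta$, by finitely many of its subsets $A$ that have positive probability, constant $s$, and feature diameter at most $\delta$.

Take such an $A$, say with $s=1$, and let $\pi_\pm=P(x\in A,\ y=\pm1)$. Then $\pi_+>\pi_->0$. By (20), all but $o_P(n)$ negative points in $A$ have coefficient $C$. By (21), the positive points in $A$ therefore satisfy

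$$\sum\alpha_j=C\pi_-n+o_P(n),\qquad \sum(C-\alpha_j)=C(\pi_+-\pi_-)n+o_P(n).$$

By (20), these relations remain true for the positive points in $A$ with $|m_j-1|\le\delta$. With probability tending to one, those points offer total room at least $2C$ to every $x_i\in A$, whatever its label. Then $N_i\le C\delta^2+2\delta\le\frac12$ throughout $A$.

On each of the sets $\{e=0,\ s=\pm1\}$ all labels agree almost surely. By (21), all but $o_P(n)$ of their points have $\alpha_i\le\delta$. A point with $0<\alpha_j\le\delta$ lies on the margin, and offers room at least $2\delta$ to any other point with the same label. So all but at most two of the points with $\alpha_i\le\delta$ have $N_i\le4R^2\delta\le\frac12$.

As $\delta$ is arbitrarily small, only $o_P(n)$ points have $N_i>\frac12$.

*Step 5: the ensemble.* Points outside a machine's subset are independent of that machine, so the statement about $P$ in (20) applies to them. Thus all but $o_P(\ell)$ indices $i$ satisfy

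$$s(x_i)f^{(t)}(x_i)\ge\tfrac34\quad\text{and}\quad 0\le\Delta_i^{(t)}\le N_i^{(t)}\le\tfrac12\qquad\text{for every }t. \tag{22}$$

Such an index is counted in either quantity of (18) exactly when $y_i\ne s(x_i)$. The law of large numbers gives (18).

For the last assertion, the optimality conditions, (19) and the inequality $P\varphi\ge2e^*$ give

$$\sum_j\alpha_j=\|w\|^2+C\sum_j(1-m_j)_+\ge C\ell\,(2e^*-o_P(1)).$$

Bound (5) counts every point with $\alpha_j\ge1$, since such a point has $m_j\le1$. There are at least $(\sum_j\alpha_j-\ell)/C$ such points. □

## 5. Other Ensembles

Suppose now that the weights $c_t\ge0$, still summing to one, are learned by an arbitrary rule after the machines are trained, and are learned again in each leave-one-out run. An error at $x_i$ requires some retrained machine to have nonpositive margin there. For SVMs, Lemma 2.1 and Corollary 2.2 therefore give

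$$\mathcal L\le\sum_{i=1}^\ell\theta\Big(\max_t\big[N_i^{(t)}-y_if^{(t)}(x_i)\big]\Big).$$

This bound ignores any benefit of voting. Even so, under the other hypotheses of Theorem 4.1, (22) shows that both sides, divided by $\ell$, converge to $e^*$.

## 6. New versus Earlier Bounds

The gain over the earlier bounds can be proportional to the sample size. Let $n\ge8$ be a multiple of four, and let $(y_j,\epsilon_j)$ take each value in $\{\pm1\}^2$ exactly $n/4$ times. With orthonormal vectors $e_1,\dots,e_n,e',e''$, put

$$\Phi_j=e_j+\sqrt{3/n}\;y_je'+4\epsilon_je''.$$

Give each point a companion $\Phi_j+e_j$ with the same label, so that $\ell=2n$. The hard margin SVM, with or without threshold, has $b=0$. The original points have $\alpha_j=1/4$ and margin $1$. The companions have coefficient $0$ and margin $5/4$.

Here $K_{jj}>17$, $\sigma_j(1)\ge1$ and $D_j\ge8$. Hence bound (5) and the bounds of Joachims and of Vapnik and Chapelle each count all $n$ support vectors.

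The hypothesis of the span rule also fails at every support vector. Suppose the companion of $x_j$ did not become a support vector when $x_j$ is removed. Then $w'$ would have no $e_j$ component, so $f'$ would agree at $x_j$ and its companion. It would therefore solve the full problem, which is impossible because $w$ has an $e_j$ component.

On the other hand, putting $\lambda_k=1$ on one other original point with the same pair of signs gives $\alpha_j\sigma_j(2)^2\le\frac12$ and $N_j\le\frac12$. Corollaries 2.1 and 2.2 both certify that $\mathcal L=0$.

## 7. Conclusions

We have sharpened the leave-one-out bound for kernel machine ensembles. The main findings are the following.

1. For fixed positive weights and any concave cost, the bound has a two-sided form that covers unregularized thresholds. Without thresholds it is never worse than the bound of Evgeniou et al. (2000).
2. For SVMs, the span rule is an upper bound once its constraints are tested at twice the usual step, and no smaller multiple suffices.
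3. For nonconstant SVMs and support vectors of positive span, $U_i^\circ$ is the smallest correction valid for all kernels that depends only on the solution, the removed point and the margin points.
4. For fixed rich kernels, fixed finite $C$ and growing i.i.d. samples with $e(x)<1/2$ almost surely, the explicit SVM bound converges to the Bayes error.

Several questions remain. Theorem 3.1 does not determine the worst case of the whole sum, nor the worst case for one prescribed kernel. Theorem 4.1 gives no rate of convergence. Learned weights of both signs are not covered, and we have not tested the bounds experimentally.
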